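# Optimally Stable Acceleration via Guarded Fractal Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Long steps let plain gradient descent match the speed of momentum on convex quadratics, but they also magnify errors. For the fractal Chebyshev schedule with condition number $\kappa$, Agarwal, Goel and Zhang bounded the magnification at every iterate by $o(\kappa^{1.73})$ for errors in the iterates, and by $o(\kappa^{2.73})$ for errors in the gradients. We show that the exact order for that schedule is $\kappa^{3/2}$ in both cases. By inserting a vanishing fraction of extra steps, we then reduce the two factors to $O(\kappa)$ and $O(\kappa\sqrt{\log\kappa})$, and we prove that no accelerated schedule of predetermined nonnegative steps does better. The bounds extend to the whole tradeoff between speed and stability. In particular, dispensing with momentum costs a factor of exactly $\Theta(\sqrt{\log\kappa})$ in tolerance to gradient errors.

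## 1 Introduction

On a convex quadratic, gradient descent converges at the minimax rate if its step sizes are the reciprocals of the Chebyshev nodes [You53]. The order of the steps does not affect the exact output, but it decides how errors propagate. Lebedev and Finogenov [LF71] found a fractal order that avoids exponential growth. Agarwal, Goel and Zhang [AGZ21] proved that under this order, perturbations of size $\varepsilon$ move every iterate by $O(\kappa^{1+1/\ln 4}\log\kappa)\,\varepsilon$, whatever the horizon.

This leaves open how stable acceleration without momentum can be. We answer that question up to absolute constants. In the table, $\Lambda$ is the worst-case gain from iterate errors and $\Gamma$ is the worst-case gain from gradient errors; both are defined in Section 2.1.

| Schedule | $\Lambda$ | $\Gamma$ |
|---|---|---|
| Fractal [AGZ21] | $o(\kappa^{1.73})$ | $o(\kappa^{2.73})$ |
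| Fractal (Theorem 4) | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{3/2})$ |
| Guarded (Corollary 6) | $O(\kappa)$ | $O(\kappa\sqrt{\log\kappa})$ |
| Any accelerated schedule (Theorem 7) | $\Omega(\kappa)$ | $\Omega(\kappa\sqrt{\log\kappa})$ |

### 1.1 Our contributions

**An optimally stable schedule.** We place short damping blocks, called *guards*, before the longest fractal steps. The resulting schedule is explicit and needs no horizon. It satisfies an accelerated bound at every iterate, and its asymptotic convergence exponent is within a factor $1-o(1)$ of the Chebyshev exponent. Our $O(\kappa)$ bound holds for the same infix series that [AGZ21] estimate.

**Matching lower bounds.** Among schedules that are $\sigma$ times faster than constant-step gradient descent, the optimal gains are $\Lambda=\Theta(\sigma^2+\kappa^{2/3})$ and $\Gamma=\Theta(\kappa+\sigma^2\sqrt{\log\kappa})$. One guarded schedule attains both. The unguarded fractal schedule is polynomially worse, so a sharper analysis alone could not reach the optimum.

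### 1.2 Related work

**Ordering Chebyshev steps.** The root-splitting construction is due to [LF71]. Nikolaev and Samarskii [NS72] treat arbitrary cycle lengths and bound the error accumulated at the end of a cycle. The closest work is [AGZ21], whose every-iterate bounds have not, to our knowledge, been improved. For stabilized Runge–Kutta methods, O'Sullivan [OS15] computes orderings whose largest single infix product is observed to grow quadratically with the length. We need to bound a sum of such products.

**Inserting steps.** [AGZ21] note that short steps can be inserted harmlessly, and suggest doing so for a constant-factor gain. Recent methods for objectives with Lipschitz Hessians use clipped long steps [LZZ26, HJ26]. Among these, He and Jiang [HJ26] recursively insert copies of shorter step-size tables into a longer one, preserving a prefix bound at a constant-factor cost in length. This is the nearest precedent for our guards.

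**Limits of step-size schedules.** On general strongly convex functions, the silver schedule needs $O(\kappa^{0.787}\log(1/\varepsilon))$ steps [AP25], which is nearly optimal [LY26]. Tsai, Fatkhullin, Zhang and He [TFZH26, Lemma 2.3] bound the average step of a convergent schedule in terms of the square root of its largest step. The first step of our lower bound is a variant of their estimate.

**Methods with memory.** Speed–robustness tradeoffs for momentum under random noise are studied in [MRJ21, VSL21]. Pasechnyuk-Vilensky and Takáč [PT26] optimize the sensitivity of the final iterate to errors of bounded total energy, using several auxiliary vectors. We allow no auxiliary state, and control all iterates under persistent adversarial errors.

## 2 Preliminaries

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. A *schedule* is a predetermined sequence of nonnegative step sizes.

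### 2.1 Perturbed gradient descent on quadratics

Let $f(x)=\frac12(x-x^*)^\top A(x-x^*)$, where $A$ is symmetric with spectrum in $[m,M]$. Assume $\kappa:=M/m\ge4$. Consider the iteration
$$x_{t+1}=x_t-\eta_t(\nabla f(x_t)+e_t)+\xi_t .$$
Define the *infix polynomials* $p_{s:t}(\lambda)=\prod_{i=s}^t(1-\eta_i\lambda)$, with empty products equal to $1$, and write $\|p\|=\max_{[m,M]}|p|$. Then
$$x_{t+1}-x^*=p_{1:t}(A)(x_1-x^*)+\sum_{s=1}^t p_{s+1:t}(A)(\xi_s-\eta_se_s).\tag{1}$$
We measure stability by
$$S=\sup_t\sum_{s=1}^{t+1}\|p_{s:t}\|,\qquad \Lambda=\sup\Big\|\sum_{s=1}^t p_{s+1:t}(A)\xi_s\Big\|,\qquad \Gamma=M\sup\Big\|\sum_{s=1}^t\eta_sp_{s+1:t}(A)e_s\Big\|.$$
The last two suprema range over $t$, the dimension, $A$, and errors of norm at most $1$. Clearly $\Lambda\le S$. All three quantities are unchanged when $[m,M]$ and the reciprocal steps are rescaled together.

### 2.2 Chebyshev polynomials

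Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and put $\theta=\frac{\kappa+1}{\kappa-1}$ and $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. We use the classical extremal property: a real polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $\mathcal T_n(z)$ at each $z\ge1$. Hence every schedule satisfies
$$\|p_{1:n}\|\ \ge\ \frac1{\mathcal T_n(\theta)}=\frac{2\rho^n}{1+\rho^{2n}}\ \ge\ \rho^n.\tag{2}$$
The first inequality is an equality when the steps are the reciprocals of $m+(M-m)\sin^2\frac{(2i-1)\pi}{4n}$, for $i=1,\dots,n$. Also, $2/\sqrt\kappa\le\ln(1/\rho)\le3/\sqrt\kappa$.

### 2.3 The fractal order as a substitution

Except in Appendix C, rescale so that $M-m=1$. Then $1/\kappa\le m\le2/\kappa$ and $1\le M\le2$. Write $\lambda=m+y$ with $y\in[0,1]$.

A *letter* is a number $h\ge1$. It encodes the step size
$$\eta=\omega h\in[1/M,1/m),\qquad\text{where }\omega=\frac1{1+mh}.$$
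A *word* is a sequence of letters, and a *window* is an interval of positions. Since $1-\eta\lambda=\omega(1-hy)$,
$$p_{s:t}(m+y)=\Big(\prod_{i=s}^t\omega_i\Big)\,q_{s:t}(y),\qquad q_{s:t}(y):=\prod_{i=s}^t(1-h_iy).\tag{3}$$

The *split* $\mathsf S$ replaces each letter $h$ by the pair $(h^+,h^-)$, where $h^\pm=2h\pm2\sqrt{h^2-h}$. We have $h^++h^-=h^+h^-=4h$, so
$$(1-h^+y)(1-h^-y)=1-h\phi(y),\qquad\phi(y):=4y(1-y).\tag{4}$$
The map $\phi$ sends $[0,1]$ onto itself.

If $h=1/\sin^2\psi$ with $0<\psi\le\pi/2$, then $h^+=1/\sin^2(\psi/2)$ and $h^-=1/\cos^2(\psi/2)$. Thus $\mathsf S$ sends Chebyshev node $i$ of degree $n$ to nodes $i$ and $2n+1-i$ of degree $2n$. Consequently, $\mathsf S^K(2)$ encodes exactly the *fractal Chebyshev schedule* of length $T=2^K$ from [LF71, AGZ21].

## 3 The guarded Chebyshev schedule

Fix $T=2^K\ge2$ and $\delta\in(0,1]$. Let $N=2^J$ be the largest power of two not exceeding $\min(T,\sqrt\kappa)$.

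### 3.1 Construction

We alternate splits with insertions of the letter $1$. Each letter carries a *rank*. Initial letters, inserted letters and minus children have rank $0$, and the rank of $h^+$ is one more than that of $h$. A letter of rank $r$ has size about $4^r$.

**Definition 1 (Guarded schedule).** Put $R=\log_2(22/\delta)$ and $R_j=R+(J-j)/4$. Start from the infinite word $W_K=(2,2,\dots)$. For $j=K-1,\dots,0$, form $W_j$ from $\mathsf SW_{j+1}$ as follows. If $j\ge J$, change nothing. If $j<J$:

- insert two ones, the *guards*, immediately before each letter of rank at least $R_j$;
- insert one further $1$, the *starter*, at the beginning of the word.

The guarded schedule is the one encoded by $W_0$.

We call $j$ the *level* of these insertions. Without insertions, $W_0$ encodes the repeated fractal schedule.

### 3.2 Basic properties

**Proposition 2 (Overhead).** The guarded schedule consists of fewer than $2N$ warm-up steps, followed by repetitions of a cycle of length at most $(1+\delta)T$. The cycle contains the fractal schedule as a subsequence, and its residual polynomial has norm at most $1/\mathcal T_T(\theta)$.

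Let $y_0=y$ and $y_{j+1}=\phi(y_j)$. A one inserted at level $j$ splits into $2^j$ letters of $W_0$, whose factors multiply to $1-y_j$ by (4). A window *covers* the insertion if it contains all these letters. Insertions at consecutive levels telescope:
$$\prod_{j<k}(1-y_j)=\frac{y_k}{4^ky}\ \le\ D_k(y):=\min\Big(1,\frac1{4^ky}\Big).\tag{5}$$

### 3.3 Stabilization via pointwise infix bounds

Write $\bar r=\min(r,J)$ and $E(n)=\exp(-nN/(32\kappa))$.

**Theorem 3 (Pointwise infix bound).** In the guarded or the repeated fractal schedule, suppose that all ranks in $[s,t]$ are at most $r$. If $[s,t]$ covers distinct insertions of levels $j_1,\dots,j_\ell$, then
$$|p_{s:t}(m+y)|\ \lesssim\ E(t-s+1)\,(1+4^{\bar r}y)\prod_{i=1}^{\ell}(1-y_{j_i})\qquad(0\le y\le1).$$

This bound leads to the exact stability of the original schedule.

**Theorem 4 (Fractal schedule).** The fractal Chebyshev schedule of length $T$ has
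$$\Lambda\asymp S\asymp\Gamma\asymp\min(T,\sqrt\kappa)^3 .$$

With guards, it yields our main theorem.

**Theorem 5 (Guarded schedule).** The guarded schedule satisfies:

1. $\|p_{1:t}\|\lesssim E(t)$ for every $t$;
2. $\Lambda\le S\lesssim N^2+\delta^{-3}\kappa/N$;
3. $\Gamma\lesssim N^2\sqrt{\log N}+\delta^{-3}\kappa$.

### 3.4 Implications for gradient descent

**Corollary 6.** Take $T\ge\kappa$ and $\delta=(\ln\kappa)^{-1/6}$. Then $S\lesssim\kappa$ and $\Gamma\lesssim\kappa\sqrt{\log\kappa}$. If $\|\xi_s\|\le\varepsilon$ and $\|e_s\|\le\varepsilon'$ for all $s$, every iterate satisfies
$$\|x_{t+1}-x^*\|\ \lesssim\ e^{-t/(64\sqrt\kappa)}\|x_1-x^*\|+\kappa\,\varepsilon+\frac{\sqrt{\log\kappa}}{m}\,\varepsilon'.$$
Moreover, $\limsup_t\|p_{1:t}\|^{1/t}\le\rho^{\chi}$, where $\chi=\dfrac{1-\kappa^{-1/2}}{1+(\ln\kappa)^{-1/6}}$ tends to $1$ as $\kappa\to\infty$.

*Proof.* Here $\sqrt\kappa/2<N\le\sqrt\kappa$, so the first claims follow from Theorem 5 and (1). The last follows from Proposition 2 and $2\rho^T\le\rho^{T(1-\kappa^{-1/2})}$. ∎

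If only iterate errors matter, the smaller overhead $\delta=\kappa^{-1/6}$ already gives $S\lesssim\kappa$.

**Comparison with momentum.** Take the heavy-ball method [Pol64] with step $\alpha=(1-\rho)^2/m$ and momentum $\rho^2$. On each eigenspace, a gradient error is multiplied after $k$ further steps by $-\alpha\rho^k\,\mathcal U_k(z)$. Here $|z|\le1$, and $\mathcal U_k$ is the Chebyshev polynomial of the second kind. Since $|\mathcal U_k(z)|\le k+1$, the analogue of $\Gamma$ is at most $M\alpha/(1-\rho)^2=\kappa$. Theorem 7 shows that accelerated schedules cannot match this.

### 3.5 Overview of the proofs

The longest fractal step multiplies errors by about $\kappa$. It acts on the errors of about $\sqrt\kappa$ preceding steps, which explains the order $\kappa^{3/2}$.

Guards damp those errors before the long step arrives. An error made $2^k$ steps earlier, inside the guards, passes through the filter $D_k^2$. It is therefore amplified by only $\kappa/4^k$, and $\sum_k2^k\kappa/4^k\lesssim\kappa$.

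Gradient errors are weighted by step sizes, which total about $4^k$ at distance $2^k$. Each of the $O(\log\kappa)$ scales now contributes $\kappa$. However, scale $k$ acts mainly on eigenvalues with $y\approx4^{-k}$. The contributions are nearly orthogonal, and this gives the factor $\sqrt{\log\kappa}$. The same multiscale errors can be directed against any long step in any schedule, which gives the lower bound.

Full proofs are in Appendices A and B.

## 4 Lower bounds and partial acceleration

A schedule has *speed-up* $\sigma$ if $\|p_{1:n}\|\le e^{-\sigma n/\kappa}\le1/e$ for some $n$. The constant step $1/M$ has speed-up $1$. By (2), no speed-up exceeds $\sigma^*:=\kappa\ln(1/\rho)\sim2\sqrt\kappa$. We call a schedule *accelerated* if $\sigma\gtrsim\sqrt\kappa$.

**Theorem 7 (Universal lower bound).** Every schedule with speed-up $\sigma$ satisfies
$$\Lambda\gtrsim\sigma^2+\kappa^{2/3},\qquad\Gamma\gtrsim\kappa+\sigma^2\sqrt{\log\kappa}.$$

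The proof is in Appendix C.

**Corollary 8 (Optimal tradeoff).** For every $1\le\sigma<\chi\sigma^*$, a guarded schedule with speed-up $\sigma$ attains both bounds of Theorem 7, up to absolute constants.

*Proof.* If $\sigma>\sqrt\kappa/128$, use Corollary 6. Otherwise, take $\delta=1$ and let $T$ be the least power of two with $T\ge\max(64\sigma,\kappa^{1/3})$. Then $N\ge64\sigma$ and $N\asymp\max(\sigma,\kappa^{1/3})$. Part 1 of Theorem 5 gives the speed-up for large $n$, and parts 2 and 3 give the gains. ∎

Thus the sensitivity to iterate errors is smallest at speed-up $\kappa^{1/3}$. Speed-ups as large as $\sqrt\kappa/(\log\kappa)^{1/4}$ are possible with the same order of sensitivity to gradient errors as constant steps.

## 5 Beyond convex quadratics

A departure from a quadratic can be treated as a gradient error. This gives a global guarantee for nearly quadratic objectives, with no continuity assumption on the Hessian.

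**Proposition 9.** There is an absolute constant $c>0$ with the following property. Let $f$ be differentiable, let $A$ be symmetric with spectrum in $[m,M]$, and suppose that
$$\|\nabla f(x)-A(x-x^*)\|\le\frac{c\,m}{\sqrt{\ln\kappa}}\,\|x-x^*\|\quad\text{for all }x.$$
Then gradient descent with the schedule of Corollary 6 satisfies $\|x_{t+1}-x^*\|\lesssim e^{-t/(128\sqrt\kappa)}\|x_1-x^*\|$ for every $t$.

The proof is in Appendix D.

## 6 Conclusion

We have determined the best worst-case stability that a predetermined schedule can achieve on quadratics at a given speed. The constants are not optimized, and we make no empirical claims.

**Open questions.**

- Guards add a fraction $\delta$ of extra steps. Can a permutation of the Chebyshev steps alone achieve $\Lambda=O(\kappa)$?
- Can step sizes chosen from the observed gradients avoid the factor $\sqrt{\log\kappa}$?

## Appendix A. Lemmas on words

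### A.1 Sizes of letters

The trigonometric formulas of Section 2.3 give $1<h^-\le2\le h^+\le4h$. They also show that $h^+/h=4\cos^2(\psi/2)$ increases with $h$.

Letters of rank $0$ lie in $[1,2]$. A letter of rank $r$ therefore equals $1/\sin^2(\psi/2^r)$ for some $\psi\in[\pi/4,\pi/2]$, and
$$4^r/3\le h\le2\cdot4^r.\tag{6}$$
Ranks in $W_0$ are at most $K$. If some rank exceeds $J$, then $T>N$, so $\kappa<4N^2$. Since $\eta\le\min(h,\kappa)$, every step of rank $r$ satisfies
$$\eta\le4^{\bar r+1}.\tag{7}$$

### A.2 Products over windows

Call $W_K,\dots,W_0$ *admissible* if $W_K=(2,2,\dots)$ and each $W_j$ arises from $\mathsf SW_{j+1}$ by inserting any finite number of ones before each letter. For a window $I$, let $q_I$ be its product as in (3), and let $\|q_I\|$ be the maximum modulus on $[0,1]$.

The next lemma takes the place of the tree exchange argument of [LF71, AGZ21].

**Lemma 10.** In every admissible word, for $s\le t+1$,
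$$h_{t+1}\|q_{s:t}\|\le\max_{s\le i\le t+1}h_i .$$

*Proof.* The claim holds for $W_K$, and it holds for empty windows. We show that both operations preserve it.

*Splitting.* If $h_s$ is a minus child, then $|1-h_sy|\le1$ and we may drop it. So assume that the window is nonempty and starts with a plus child. Let $I$ consist of the parents of the complete pairs in $[s,t]$. Let $H$ be the parent of $h_{t+1}$, and let $B$ be the largest letter in $I\cup\{H\}$. By hypothesis, $\|q_I\|\le B/H$.

- If $h_{t+1}=H^+$, then $q_{s:t}=q_I\circ\phi$.
- If $h_{t+1}=H^-$, there is one further factor $1-H^+y$. Its norm is $H^+-1$, and $H^-(H^+-1)=H^+$.

In both cases $h_{t+1}\|q_{s:t}\|\le BH^+/H\le B^+$, because $h^+/h$ is increasing. The letter $B^+$ occurs in $[s,t+1]$.

*Insertion.* Let $I$ consist of the old letters in $[s,t]$, and let $H$ be the first old letter after position $t$. Let $B$ be the largest letter in $I$, or $1$ if $I$ is empty. Inserted factors lie in $[0,1]$, so $\|q_{s:t}\|\le\|q_I\|\le\max(B,H)/H$. This is the claim if position $t+1$ holds $H$. Otherwise $h_{t+1}=1$, and $\max(B,H)/H\le B$ gives the claim. ∎

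**Lemma 11.** If a window of an admissible $W_0$ has all ranks at most $r$, then
$$|q_{s:t}(y)|\le\max(1,\,8\cdot4^ry).$$

*Proof.* If $4^ry\le1$, every factor has modulus at most $1$ by (6). Otherwise choose $0\le j<r$ with $4^{-j-1}<y\le4^{-j}$. Letters of rank at most $j$ have factors of modulus at most $1$, so we may assume that a larger rank occurs.

Delete all letters arising from insertions below level $j$; their ranks are below $j$. What remains is a window of $\mathsf S^jW_j$. That word consists of groups of $2^j$ letters, one group for each letter of $W_j$. Only the first letter of a group has rank at least $j$.

Consider the groups whose first letter lies in the window. Let $H$ be the letter of $W_j$ generating the last of them, and let $I$ be the window of $W_j$ generating the others. All these letters have rank at most $r-j$.

The groups from $I$ are complete, and contribute $q_I(y_j)$. The first letter $h$ of the last group satisfies $hy\le4^jHy\le H$, so $|1-hy|\le H$. Every other factor has modulus at most $1$. By Lemma 10 and (6),
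$$|q_{s:t}(y)|\le H\|q_I\|\le2\cdot4^{r-j}\le8\cdot4^ry.\qquad∎$$

### A.3 Blocks

Regard each guard as a child of the parent of the letter it guards. Starters have no parent. The *family* of a letter is the window of $W_0$ formed by its descendants.

For $0\le j\le K$, the word $W_0$ begins with the families of the starters of levels below $j$, in increasing order of level. The families of the letters of $W_j$ follow. Call the latter *$j$-blocks*, attaching those starter families to the first block.

The $i$-blocks refine the $j$-blocks when $i<j$. Each $j$-block has exactly one letter of rank at least $j$, its *leader*. The leader is the $j$-fold plus child of the generating letter.

**Lemma 12.** The following hold for the guarded and the repeated fractal words.

1. The family of a rank-$0$ letter of $W_j$ has length at most $(1+\delta)2^j$.
2. Every $j$-block has length between $2^j$ and $8\cdot2^j$.
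3. The letters of a $j$-block other than its leader sum to at most $16\cdot4^j$.

*Proof.* (1) Let $L_i$ count the descendants in $W_i$. Then $L_j=1$ and $L_i\ge2L_{i+1}$, with equality when $i\ge J$.

For $i<J$, put $k=\lceil R_i\rceil$. Descendants at level $i$ have rank at most $j-i$, so none is guarded if $i+k>j$. Otherwise, each guarded descendant is the $k$-fold plus child of a descendant at level $i+k$. There are at most $L_{i+k}\le2^{1-k}L_{i+1}$ of these. Hence $L_i\le2L_{i+1}(1+2^{1-R_i})$. Since
$$\sum_{i<J}2^{1-R_i}\le\frac{\delta}{11}\sum_{l\ge1}2^{-l/4}\le\frac\delta2,$$
we obtain $L_0\le2^je^{\delta/2}\le(1+\delta)2^j$.

(2) Splitting alone produces $2^j$ letters. Apart from the leader, the block consists of the families of at most four rank-$0$ letters from each level $i<j$: a minus child, two guards and a starter. By part 1, its length is at most $1+8\sum_{i<j}2^i\le8\cdot2^j$.

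(3) The block contains at most $8\cdot2^{j-i}$ of the $i$-blocks, and hence at most that many letters of rank $i$. By (6), the sum is at most $\sum_{i<j}16\cdot2^{j+i}\le16\cdot4^j$. ∎

### A.4 Guard zones

Let position $u$ of the guarded word have rank $r$. For $j\le r$, its ancestor at level $j$ has rank $r-j$. That ancestor is guarded exactly when $j<J$ and $r\ge j+R_j$. As $j+R_j$ increases with $j$, these levels form an initial segment $0,\dots,k(r)-1$, possibly empty. Also $k(r)\le\bar r$.

Immediately before $u$ there are therefore consecutive windows
$$Z_{k(r)-1},\ \dots,\ Z_1,\ Z_0,$$
where $Z_k$ consists of the families of the two guards of level $k$. We call them the *zones* of $u$. By Lemma 12 and (6),
$$|Z_k|\lesssim2^k,\qquad\sum_{s\in Z_k}\eta_s\lesssim4^k.\tag{8}$$
We also have
$$4^{\bar r-k(r)}\lesssim\delta^{-3}\,4^{(J-\bar r)/3}.\tag{9}$$
To see this, suppose first that $r\le J$ and write $k=k(r)$. Since $R>1$, we have $k<J$, and so $r<k+R+(J-k)/4$. This rearranges to $r-k<\frac43R+\frac13(J-r)$, and $4^{4R/3}=(22/\delta)^{8/3}\lesssim\delta^{-3}$. For $r>J$, use $k(r)\ge k(J)$.

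## Appendix B. Proofs for Section 3

### B.1 Overhead: Proposition 2

The warm-up consists of the $J$ starter families. By Lemma 12, its length is at most $(1+\delta)(N-1)<2N$. All letters of $W_K$ have identical families, of length at most $(1+\delta)T$, and this family is the cycle.

By (3) and (4), the residual polynomial of the cycle is that of the fractal schedule multiplied by factors $\omega_i$ and $1-y_j$. All these factors lie in $[0,1]$. ∎

### B.2 Pointwise infix bound: Theorem 3

We may assume that the window is nonempty and that rank $r$ is attained, at position $u$. Put $n=t-s+1$.

Omit the covered insertions from the construction, keeping all other insertions in their relative positions. The result is admissible, and the remaining ranks are unchanged. Lemma 11 gives
$$|q_{s:t}(y)|\le(1+8\cdot4^ry)\prod_i(1-y_{j_i}).$$
By (6) and (7),
$$\omega_u(1+8\cdot4^ry)\le1+24\eta_uy\lesssim1+4^{\bar r}y .$$

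By Lemma 12, the window contains at least $n/(8N)-2$ complete $J$-blocks. It thus contains at least $n/(8N)-3$ of their leaders other than $u$. Each has $h\ge N^2/3$. Since $N^2\le\kappa$, each satisfies
$$\omega\le\Big(1+\frac{N^2}{3\kappa}\Big)^{-1}\le e^{-N^2/(4\kappa)}.$$
Therefore $\prod_{i\in[s,t],\,i\ne u}\omega_i\le eE(n)$. Substituting these estimates into (3) completes the proof. ∎

We record one consequence. If all ranks in $[s,t]$ are at most $r$, then
$$\|p_{s:t}\|+\eta_s\|p_{s+1:t}\|\lesssim4^{\bar r}E(t-s).\tag{10}$$
The bound on the first term is immediate. For the second, use (7) and Theorem 3 where $4^{\bar r}y\le1$. Where $4^{\bar r}y>1$, apply Theorem 3 to both terms on the right of
$$\eta_s\lambda\,p_{s+1:t}(\lambda)=p_{s+1:t}(\lambda)-p_{s:t}(\lambda),\tag{11}$$
and divide by $\lambda\ge y$.

### B.3 The fractal schedule: Theorem 4

*Upper bounds.* For $t\le T$, we have $\sum_{s\le t}E(t-s)\lesssim\min(T,\kappa/N)$. This is $O(N)$, because either $T=N$ or $\kappa<4N^2$. Summing (10) gives $S,\Gamma\lesssim N^3$.

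*Lower bounds.* Since $\Lambda,\Gamma\ge1$, we may assume $N\ge8$. Position $t=T/2+1$ has rank $K-1$, so $h_t\ge N^2/12$. With $m\le2/N^2$, this gives $\eta_t\ge N^2/14$, and hence $|1-\eta_tM|\ge N^2/28$.

The $N/2$ positions before $t$ form a $(J-1)$-block whose leader comes first. Let $s$ be one of its $N/4$ even positions. Then $[s+1,t-1]$ consists of complete pairs, so $q_{s+1:t-1}(1)=1$ by (4). This window avoids the leader, so Lemma 12 gives
$$p_{s+1:t-1}(M)=\prod_{i=s+1}^{t-1}\omega_i\ge\exp(-16m\,4^{J-1})\ge e^{-8}.$$
Thus $|p_{s+1:t}(M)|\gtrsim N^2$ for $N/4$ values of $s$, and each has $M\eta_s\ge1$. Take $A=M$ in dimension one, with unit errors at these times. This gives $\Lambda,\Gamma\gtrsim N^3$. ∎

### B.4 The guarded schedule: Theorem 5

**Part 1.** If $t$ lies in the family of a starter, let $k$ be its level. Otherwise let $k=J$. The window $[1,t]$ covers the starters of levels $0,\dots,k-1$, and its largest rank $r$ has $\bar r\le k$. Theorem 3 and (5) give
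$$|p_{1:t}(m+y)|\lesssim E(t)(1+4^ky)D_k(y)\le2E(t).$$

**Parts 2 and 3.** Fix $t$. Call $u\le t$ a *record* if its rank exceeds every rank in $(u,t]$. Assign each $s\le t$ to the last position of maximal rank in $[s,t]$, which is a record. Below, $r$ denotes the rank of the record $u$ under discussion.

An index $s$ assigned to $u$ is of one of three types: it equals $u$; it is *near*, meaning that it lies in a zone of $u$; or it is *far*, meaning that it precedes $u$ and all its zones. We bound the contribution of each type to the two sums
$$\sum_{s\le t}\|p_{s:t}\|\qquad\text{and}\qquad\Big\|\sum_{s\le t}\eta_sp_{s+1:t}(A)e_s\Big\|.$$

*Records.* We claim that
$$\sum_{u\text{ record}}4^{\bar r}E(t-u)\lesssim N^2.\tag{12}$$
Records have distinct ranks, so those with $r\le J$ contribute a geometric series. Records with $r>J$ exist only if $\kappa<4N^2$, in which case $E(N)\le e^{-1/128}$. They lie in distinct $J$-blocks, each of length at least $N$, so their values $E(t-u)$ sum to $O(1)$. This proves (12). By (10), the records contribute $O(N^2)$ to both sums.

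*Far indices.* Here $[s+1,t]$ contains all zones of $u$. Theorem 3, (5) and (9) give
$$\|p_{s:t}\|+\|p_{s+1:t}\|\lesssim4^{\bar r-k(r)}E(t-s)\lesssim\delta^{-3}4^{(J-\bar r)/3}E(t-s).$$

Suppose $r<J$. The indices assigned to $u$ form an interval with no rank above $r$. This interval contains no leader of an $(r+1)$-block, so it meets at most two such blocks. By Lemma 12, it has length $O(2^r)$ and total step size $O(4^r)$. Summing over the distinct ranks $r<J$ gives the respective contributions
$$\delta^{-3}\sum_{r<J}2^r4^{(J-r)/3}\lesssim\delta^{-3}N,\qquad\delta^{-3}\sum_{r<J}4^r4^{(J-r)/3}\lesssim\delta^{-3}N^2 .$$

For $r\ge J$ the norms are $O(\delta^{-3}E(t-s))$, and we simply sum over all $s$. Each $J$-block has length at least $N$. Its total step size is at most $20N^2$, by Lemma 12 and (7). Hence
$$\sum_{s\le t}E(t-s)\lesssim\frac\kappa N,\qquad\sum_{s\le t}\eta_sE(t-s)\lesssim N^2\sum_{i\ge0}E(iN)\lesssim\kappa .$$
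Since $N^2\le\kappa$, the far indices contribute $O(\delta^{-3}\kappa/N)$ to the first sum and $O(\delta^{-3}\kappa)$ to the second.

*Near indices.* If $s\in Z_k$, then $[s+1,t]$ covers two guards of each level below $k$. Therefore
$$|p_{s:t}(m+y)|+|p_{s+1:t}(m+y)|\lesssim E(t-s)(1+4^{\bar r}y)D_k(y)^2.\tag{13}$$
The right side is $O(4^{\bar r-k}E(t-u))$. By (8), the zones of $u$ contribute to the first sum at most a constant times
$$\sum_k2^k4^{\bar r-k}E(t-u)\lesssim4^{\bar r}E(t-u).$$
By (12), the total over all records is $O(N^2)$. This proves part 2.

For the second sum, define the positive functions
$$F_k(y)=4^k(1+4^{\bar r}y)D_k(y)^2\le4^k+4^{\bar r}\min\Big(4^ky,\frac1{4^ky}\Big).$$
Summing geometric series shows that $\sum_{k<k(r)}F_k(y)\lesssim4^{\bar r}$, uniformly in $y$. By (8) and (13), we can write
$$\sum_{s\in Z_k}\eta_sp_{s+1:t}(A)e_s=F_k(A-mI)\,w_k,\qquad\text{with }\|w_k\|\lesssim E(t-u).$$
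Apply Cauchy–Schwarz in each coordinate of an eigenbasis of $A$. As there are at most $J$ zones,
$$\Big\|\sum_kF_k(A-mI)w_k\Big\|^2\le\Big(\sup_y\sum_kF_k(y)^2\Big)\sum_k\|w_k\|^2\lesssim J\,\big(4^{\bar r}E(t-u)\big)^2 .$$
By (12), the near indices contribute $O(N^2\sqrt J)$ in total. Since $M\le2$, this proves part 3. ∎

## Appendix C. Proof of Theorem 7

Rescale so that $M=1$ and $m=1/\kappa$. Fix $n$ as in the definition of speed-up, so that $\sigma n\ge\kappa$. By (2), $\sigma\le3\sqrt\kappa$. Also $n\ge2$, because $1/\theta\ge3/5>1/e$.

Let $B_1\ge B_2$ be the two largest of the first $n$ steps, and put $B=\max(B_2,1)$. Let $t$ be the later of their two positions. Then
$$t\ge2,\qquad\eta_t\ge B_2,\qquad\sum_{s<t}\eta_s\ge B_2 .$$
Write $p_{1:n}(\lambda)=(1-B_1\lambda)\,g(\lambda)$, and let $H$ be the sum of the $n-1$ steps in $g$.

### C.1 Speed requires two long steps

We show that
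$$\sigma\le60\sqrt B,\qquad\text{and}\qquad H\le3n\sqrt B\ \text{ if }B\le\kappa/6.\tag{14}$$
If $B>\kappa/6$, the first claim follows from $\sigma\le3\sqrt\kappa$. So assume $B\le\kappa/6$.

On $[0,2/B]$, each factor of $g$ has modulus at most $1$. If $2/B<\lambda\le1$, then $B=B_2\le B_1$ and $\lambda\ge m$, so $|g(\lambda)|\le|p_{1:n}(\lambda)|\le1$. Thus $|g|\le1$ on $[0,1]$. Using $1+x\ge2^x$ on $[0,1]$ and the extremal property, we get
$$2^{H/B}\le g(-1/B)\le\mathcal T_n(1+2/B)\le e^{2n/\sqrt B}.$$
Hence $H\le3n\sqrt B$.

Next, one of the points $\lambda\in\{m,3m\}$ has $|1-B_1\lambda|\ge1/2$. At this point every step in $g$ has $\eta_i\lambda\le1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$e^{-6H/\kappa}\le g(\lambda)\le2e^{-\sigma n/\kappa}.$$
As $\sigma n/\kappa\ge1$ and $\ln2<0.7$, this gives $H\ge\sigma n/20$. The two bounds on $H$ prove (14).

### C.2 Iterate errors

Take $A=1$, with unit errors of suitable signs at times $t-1$ and $t$. Then
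$$\Lambda\ge1+|1-\eta_t|\ge B\gtrsim\sigma^2.$$

It remains to show $\Lambda\gtrsim\kappa^{2/3}$ when $B<10^{-5}\kappa^{2/3}$. Put $\ell=\lfloor\kappa/(120\sqrt B)\rfloor\ge\kappa^{2/3}$. By (14), $n\ge\kappa/\sigma\ge2\ell$. There are thus at least $\lfloor n/\ell\rfloor-1\ge n/(3\ell)$ disjoint windows of length $\ell$ that avoid the largest step. One of them has total step size at most
$$3\ell H/n\le9\ell\sqrt B\le\kappa/2 .$$
Every infix product inside that window is at least $1/2$ at $\lambda=m$. Taking $A=m$ and $\xi_s=1$ throughout the window gives $\Lambda\ge\ell/2$.

### C.3 Gradient errors

Take $A=m$ and $e_s=1$ for all $s$. Telescoping (11) gives
$$\Gamma\ge\kappa\,(1-p_{1:n}(m))\ge\kappa/2.$$

Put $b=\min(B,\kappa)$, so that $\sigma^2\lesssim b$. If $b\le\max(64,\sqrt\kappa)$, then $\sigma^2\sqrt{\log\kappa}\lesssim\kappa$ and we are done. Otherwise $B=B_2$ and $\log(b/4)\gtrsim\log\kappa$, so it suffices to prove
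$$\Gamma\ge\frac b{16}\sqrt{\log_2(b/4)}.\tag{15}$$

Let $H_s=\sum_{i=s}^{t-1}\eta_i$, so that $H_t=0$ and $H_1\ge b$. We cut the time before $t$ into segments, working backwards. Start with $s_0=t$ and $a_0=1/2$. As long as $a_{k-1}\le b/8$, define
$$s_k=\max\{s:H_s\ge2a_{k-1}\},\qquad a_k=H_{s_k},\qquad\nu_k=\frac{a_k}{a_{k-1}},\qquad\lambda_k=\frac1{4a_{k-1}} .$$
Then $s_k<s_{k-1}$, $\nu_k\ge2$, and $\lambda_k\in[2/b,1/2]\subset[m,1]$. The process stops after some number $d$ of rounds, with $\prod_k\nu_k>b/4$.

Take $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. For $s_k\le s<s_{k-1}$, let $e_s$ be the $k$-th coordinate vector, and set all other errors to zero. For such $s$ we have $H_{s+1}<2a_{k-1}$, and hence
$$p_{s+1:t-1}(\lambda_k)\ge1-\lambda_kH_{s+1}\ge\tfrac12 .$$
The steps in this segment sum to at least $a_k-a_{k-1}$. Also $\eta_t\lambda_k\ge b\lambda_k\ge2$, so $|1-\eta_t\lambda_k|\ge b\lambda_k/2$. The $k$-th coordinate of $\sum_s\eta_sp_{s+1:t}(A)e_s$ therefore has modulus at least
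$$\frac{b\lambda_k}{2}\cdot\frac{a_k-a_{k-1}}2=\frac b{16}(\nu_k-1).$$
Finally, $(\nu-1)^2\ge\log_2\nu$ for $\nu\ge2$. Summing the squared coordinates proves (15). ∎

## Appendix D. Proof of Proposition 9

In Appendix B.4, every estimate of $p_{s+1:t}$ carries the factor $E(t-s)$. The subsequent summations remain valid, with different absolute constants, when $E$ is replaced by $E^{1/2}$. The proof of part 3 therefore also applies to errors with $\|e_s\|\le E(t-s)^{-1/2}$. For the schedule of Corollary 6, this means
$$\Big\|\sum_{s\le t}\eta_sp_{s+1:t}(A)e_s\Big\|\le\frac{C_1\sqrt{\ln\kappa}}m\,\max_{s\le t}E(t-s)^{1/2}\|e_s\|$$
for an absolute constant $C_1$.

Set $e_s=\nabla f(x_s)-A(x_s-x^*)$ and $d_s=\|x_s-x^*\|$. By (1) and part 1 of Theorem 5, there is an absolute constant $C_0\ge1$ such that
$$d_{t+1}\le C_0E(t)\,d_1+cC_1\max_{s\le t}E(t-s)^{1/2}d_s .$$
Assume inductively that $d_s\le2C_0E(s-1)^{1/2}d_1$ for all $s\le t$, which is true for $t=1$. The maximum is then at most $2C_0E(t-1)^{1/2}d_1\le4C_0E(t)^{1/2}d_1$. Choosing $c=1/(4C_1)$ gives $d_{t+1}\le2C_0E(t)^{1/2}d_1$, which closes the induction. Since $N>\sqrt\kappa/2$, we have $E(t)^{1/2}\le e^{-t/(128\sqrt\kappa)}$. ∎
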